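# Neural Tangent Kernel Dynamics Can Reverse Sign: The Smoothness Needed for Architectural Universality

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang & Littwin (2021) showed that SGD on a wide network of any architecture becomes kernel gradient descent with the Neural Tangent Kernel (NTK). Their theorem is stated for nonlinearities with polynomially bounded derivatives, but its proof also uses regularity of the derivative. We show that some such regularity is indispensable. We construct a one-hidden-layer network whose nonlinearity is everywhere differentiable with bounded gradient, and whose NTK at initialization converges to a value near $2$. Along a sequence of widths, every SGD step after the second follows a kernel near $-2$. The training loss then grows geometrically, however small the learning rate. In the other direction, we prove that a bounded and continuous gradient suffices for every architecture. For one hidden layer and random learning rates, we also prove that the example can have neither fewer arguments nor any fractional smoothness of its gradient. The construction is built from Nikodym sets.

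## 1 Introduction

The theory of Jacot et al. (2018) makes two assertions about a network $f(\xi;\theta)$ of width $n\to\infty$. We use the names given to them by Yang & Littwin (2021).

- **NTKinit.** At random initialization, $\mathcal K(\xi,\xi')=\langle\nabla_\theta f(\xi),\nabla_\theta f(\xi')\rangle$ has a deterministic limit $\mathring{\mathcal K}$.
- **NTKtrain.** Each SGD step changes $f$ as a step of kernel gradient descent with $\mathring{\mathcal K}$ would.

Yang (2020a) established the first assertion, and Yang & Littwin (2021) the second, for architectures written as Tensor Programs. Such a program may apply a function of several preactivations coordinatewise. The scope of this *architectural universality* therefore depends on which functions are allowed.

Setup 5.2 of Yang & Littwin asks for polynomially bounded derivatives, and a footnote extends the claim to all pseudo-Lipschitz functions. The proof in their Appendix D uses more, namely that the derivative is itself pseudo-Lipschitz. The difference looks technical. A Lipschitz function is differentiable almost everywhere, the initialization is Gaussian, and each neuron moves by only $O(n^{-1/2})$.

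**Our Contribution.** We show that the difference can decide whether the network learns at all.

1. There is an everywhere differentiable Lipschitz function of two variables for which NTKinit holds, but training follows a *negative* kernel along a sequence of widths (Theorem 2). One function works for all losses, learning rates and times. This refutes the pseudo-Lipschitz extension. It also refutes their Theorem 5.3 if "derivatives" means first derivatives. It does not contradict that theorem under the hypothesis its proof uses.
2. For Lipschitz nonlinearities, continuity of the gradient restores NTKtrain in every architecture (Theorem 3). Continuity at almost every limiting preactivation is enough, which covers ReLU when the preactivation has no atom at zero.
3. With one hidden layer and random learning rates, no such example exists with one variable, or with two variables and a gradient of positive fractional smoothness (Theorem 4).

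## 2 Background

An SGD step on input $\xi_t$ has the form
$$\theta_{t+1}=\theta_t-c_t\nabla_\theta f(\xi_t;\theta_t),\qquad c_t=\eta_t\,\mathcal L_t'(f_t(\xi_t)),$$
where $\eta_t$ is the learning rate, $\mathcal L_t$ is the loss, and $f_t=f(\cdot\,;\theta_t)$. If $f$ stays close to its linearization at $\theta_0$, then
$$f_{t+1}(\xi)-f_t(\xi)\approx-c_t\big\langle\nabla_\theta f(\xi;\theta_0),\nabla_\theta f(\xi_t;\theta_t)\big\rangle .$$

**Previous Approaches vs Ours.** Proofs of NTKtrain show that the gradient barely moves. This gives the linearization, and it also lets one replace $\theta_t$ by $\theta_0$ above. We separate these two conclusions. In our example the linearization stays accurate, but SGD carries the neurons into a small set on which the gradient is very different.

**Setup and Notations.** Time $t$ is fixed as $n\to\infty$. Losses are continuously differentiable. Learning rates may be deterministic or random, and are independent of $n$ and of the initialization. We say that NTKtrain holds if, for all $t$ and $\xi$,
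$$f_{t+1}(\xi)-f_t(\xi)+c_t\,\mathring{\mathcal K}(\xi,\xi_t)\to0\quad\text{in probability}.\tag{1}$$
The conclusion of Yang & Littwin's theorem implies (1). We write $o_P(1)$ for a quantity tending to zero in probability, and $|S|$ for the Lebesgue measure of a set $S$.

A function is *admissible* if it is differentiable at every point and has bounded gradient. For such nonlinearities SGD involves no choice of subgradient.

## 3 Motivating Example

Consider the one-hidden-layer network
$$f(\xi)=\frac1{\sqrt n}\sum_{\alpha=1}^n v_\alpha\,\psi_\xi(u_\alpha),\qquad \psi_\xi(u)=\psi(\xi^1u^1,\dots,\xi^ku^k).\tag{2}$$
The weights $u_\alpha\in\mathbb R^k$ and $v_\alpha\in\mathbb R$ start as independent standard Gaussians, and all are trained. We suppress $\alpha$ and write $(u_t,v_t)$ for a neuron at time $t$.

For admissible $\psi$, NTKinit holds by the law of large numbers. Training is described by the next lemma, proved in Appendix A.

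**Lemma 1.** *If $\psi$ is admissible, then each $c_t$ is bounded in probability, and*
$$f_{t+1}(\xi)-f_t(\xi)=-c_t\kappa_t(\xi)+o_P(1),$$
*where*
$$\kappa_t(\xi)=\frac1n\sum_\alpha\Big[\psi_\xi(u_0)\psi_{\xi_t}(u_0)+v_0^2\,\big\langle\nabla\psi_\xi(u_0),\nabla\psi_{\xi_t}(u_t)\big\rangle\Big].$$

The rest of this section is informal. Take $k=2$ and train on the single input $(1,1)$. Let $\psi$ be close to $u\mapsto u^1$, so that a typical neuron first sees a gradient near $G_0=(1,0)$.

**Key Idea.** A Nikodym set has area zero, yet through every point of the plane there is a line whose other points all lie in the set. Suppose $\nabla\psi(u_0)$ points along such a line. Then $u_1$ lands in the Nikodym set *whatever the step size*. Changing $\nabla\psi$ near that set is almost invisible at initialization, but it affects nearly every neuron after one step.

The new gradient cannot be arbitrary. Suppose a neuron travels in direction $G_s$ through a region where the gradient is $G_{s+1}$. To first order, $\psi$ must still change at the rate dictated by $G_0$. Hence
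$$\langle G_{s+1}-G_0,\,G_s\rangle=0.\tag{3}$$
This leaves the transverse component free. The sequence
$$G_0=(1,0),\quad G_1=(1,1),\quad G_2=G_4=\dots=(-3,4),\quad G_3=G_5=\dots=(-3,-3)\tag{4}$$
satisfies (3), and $\langle G_0,G_t\rangle=-3$ for all $t\ge2$.

**Summary.** If neurons see the gradients (4) in order, they zigzag against their initial direction, as a boat tacks against the wind. Lemma 1 then gives $\kappa_t\approx1-3$ in place of $\mathring{\mathcal K}\approx1+1$.

## 4 Tensor Programs

A Netsor$\top^+$ program builds vectors in $\mathbb R^n$ and scalars by three instructions.

- **MatMul** multiplies a vector by a weight matrix $W$ or by $W^\top$.
- **Nonlin** applies a function coordinatewise to earlier vectors and scalars.
- **Moment** averages the coordinates of such an expression.

A network is *represented* by a program if $f=v^\top x/\sqrt n$, where the program computes $x$ from input embeddings, vector parameters and matrices, without using $v$. In the NTK parametrization, each $W$ is $n^{-1/2}$ times a trainable matrix, and all trainable entries start as independent standard Gaussians. Network (2) is represented by a single Nonlin instruction.

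**Master Theorem** (Yang, 2020b, Theorem E.15; Yang & Littwin, 2021, Theorem B.4). *Suppose all nonlinearities are pseudo-Lipschitz. Then every scalar of the program has a deterministic almost sure limit. There are also random variables $Z^x$, one for each vector $x$, such that for every pseudo-Lipschitz $\phi$,*
$$\frac1n\sum_\alpha\phi(x^1_\alpha,\dots,x^m_\alpha)\to\mathbb E\,\phi(Z^{x^1},\dots,Z^{x^m})\quad\text{almost surely}.$$

The *limiting argument* of a nonlinearity is obtained by replacing each vector argument $x$ by $Z^x$, and each scalar argument by its limit.

## 5 Limits of the Universality of Kernel Dynamics

**Theorem 2** (The kernel can reverse sign). *For every $\varepsilon>0$ there are an admissible $\psi:\mathbb R^2\to\mathbb R$, widths $n_1<n_2<\cdots$, and a number $K^-$ with the following properties. Train network (2) on the input $\xi=(1,1)$, and write $f_t=f_t(\xi)$ and $\mathring{\mathcal K}=\mathring{\mathcal K}(\xi,\xi)$.*

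*(a) Everywhere, $|\nabla\psi|\le9$ and $|\psi(u)-u^1|\le\varepsilon$. Moreover $|\mathring{\mathcal K}-2|\le\varepsilon$ and $|K^-+2|\le\varepsilon$.*

*(b) Put $K_0=K_1=\mathring{\mathcal K}$ and $K_t=K^-$ for $t\ge2$. For all losses and learning rates, all $t$, and all $a>0$,*
$$\mathbb P\Big(\min_{s<t}|c_s|\ge a\ \text{ and }\ |f_{t+1}-f_t+c_tK_t|>a\Big)\to0\quad\text{along }n=n_j.$$

For example, take $\varepsilon<1$, the loss $\frac12(f-y)^2$, and any constant learning rate $\eta>0$ other than $1/\mathring{\mathcal K}$. The output $f_0$ has a nondegenerate Gaussian limit. Induction on (b) therefore gives, along $n_j$ and for every $t\ge2$,
$$f_t-y=(1-\eta\mathring{\mathcal K})^2\,\big(1+\eta|K^-|\big)^{t-2}\,(f_0-y)+o_P(1).$$
NTKtrain would give the factor $(1-\eta\mathring{\mathcal K})^t$.

The next two theorems show which features of this example are necessary. Call a point *regular* for $\psi$ if $\psi$ is differentiable near it and $\nabla\psi$ is continuous at it. Where $\psi$ is not differentiable, backpropagation may use any bounded Borel substitute for the gradient.

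**Theorem 3** (Continuity suffices). *Let $f$ be represented by a Netsor$\top^+$ program in the NTK parametrization. Suppose each nonlinearity is Lipschitz and its limiting argument is almost surely regular. Then NTKinit and NTKtrain hold.*

Arbitrary weight sharing and transposes are allowed, and no modulus of continuity is needed. The Lipschitz hypothesis does exclude unbounded products, which Yang & Littwin allow.

**Theorem 4** (The example is minimal). *Consider network (2) with admissible $\psi$ and inputs with nonzero coordinates. Let the learning rates be independent, with bounded densities on an interval $[0,\bar\eta]$. Then NTKtrain holds in each of the following cases.*

*(a) $k=1$.*

*(b) $k=2$, and for each ball $B$ there are $\sigma,C>0$ with*
$$\int_B|\nabla\psi(u+z)-\nabla\psi(u)|\,du\le C|z|^\sigma\quad\text{for all }z.$$

Condition (b) holds whenever $\psi\in W^{1+\sigma,1}_{\rm loc}$ for some $\sigma>0$. Theorem 2 also applies to random learning rates. In this setting, one derivative is therefore insufficient, and any positive amount more is sufficient.

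**Extension.** The sequence (4) is not special. Given $a_2,\dots,a_T\notin\{0,1\}$, put $a_1=b_1=1$ and $b_{t+1}=a_t(1-a_{t+1})/b_t$. The vectors $G_t=(a_t,b_t)$ satisfy (3) and differ from $0$ and $G_0$. Appendix B uses nothing else about them, apart from numerical constants. With a larger bound on $\nabla\psi$, it thus makes $K_t$ arbitrarily close to $1+a_t$ for $2\le t\le T$. Any finite list of kernel values after the second step can be approximated in this way.

### 5.1 Proof Sketch

We first build a smooth periodic function on which most gradient orbits see $G_0,\dots,G_T$ in order. Each additional step needs a new, much thinner Nikodym set. Its lines cross the sets built earlier, where the gradient has the wrong value. We therefore scatter the orbits slightly, so that few of them land on these crossings.

We then add rescaled copies of these periodic functions, one for each width $n_j$. The copies have large slope on disjoint sets, which makes their sum differentiable everywhere. Finally, the step sizes $c_t$ depend on all the neurons. We handle this by making the estimates uniform in the step sizes. The full proof is in Appendix B.

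## 6 Related Works

Jacot et al. (2018) assume a Lipschitz activation with bounded second derivative. For general architectures, the closest result after Yang & Littwin (2021) is that of Mosig García (2026), which builds on Agazzi et al. (2026). It gives convergence rates during training for Netsor programs whose activations have bounded Lipschitz derivatives, under a nondegeneracy condition, and it excludes ReLU. Theorem 3 has no rate but needs less regularity. Its proof combines the Master Theorem with the familiar argument that gradients are stable near initialization (Du et al., 2019; Chizat et al., 2019; Lee et al., 2019). We know of no earlier admissible nonlinearity for which NTKtrain fails.

Daniilidis & Drusvyatskiy (2020) use a transverse oscillation to construct a Lipschitz function that increases along a Clarke subgradient curve. Ríos-Zertuche (2020) gives further pathologies of the subgradient method. The increasing curve relies on selecting from a large subdifferential. Our iterates use the true gradient and a random initialization.

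Our geometric tools are classical. Nikodym sets are due to Nikodym (1927), with extensions by Davies (1952) and Falconer (1986). Lemma 5 is the basic step in Alberti's (1991) Lusin theorem for gradients. The function in Lemma 6 is akin to the width functions of Alberti, Csörnyei & Preiss (2005). Theorem 4(b) rests on the maximal inequality of Córdoba (1977).

## 7 Conclusion

A convergent NTK, small neuron movement and an accurate linearization do not together imply kernel gradient descent. SGD can find sets that Gaussian initialization almost never sees. For Lipschitz nonlinearities, continuity of the gradient rules this out in every architecture.

Our example is purpose-built, and we control it only along a sequence of widths. We do not know whether the reversal can hold at all large widths with a constant learning rate. We also do not know whether a Lipschitz activation of one variable can violate NTKtrain at specially chosen learning rates.

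---

**Appendix organization.** Appendix A proves Lemma 1. Appendices B, C and D prove Theorems 2, 3 and 4.

## A The Effective Kernel

Write $z=(u,v)$ and $F_\xi(z)=v\psi_\xi(u)$. Then $|\nabla F_\xi(z)|\le C(1+|z|)$, and each neuron obeys
$$z_{s+1}=z_s-n^{-1/2}c_s\nabla F_{\xi_s}(z_s).$$
On the event $|c_0|,\dots,|c_t|\le L$, it follows that
$$|z_s-z_0|\le C'(1+|z_0|)/\sqrt n\qquad(s\le t+1).\tag{5}$$
On this event, $|f_{t+1}(\xi)-f_0(\xi)|\le \frac{C''}n\sum_\alpha(1+|z_0|)^2$. Since $f_0(\xi)$ has bounded variance, induction shows that every $c_t$ is bounded in probability.

Let $r_n(z_0)$ be $\sqrt n$ times the largest first-order Taylor remainder of $F_\xi$ at $z_0$ over the ball (5). Differentiability gives $r_n\to0$ pointwise, and $r_n\le C''(1+|z_0|)^2$. By dominated convergence, $\frac1n\sum_\alpha r_n(z_0)\to0$ in mean. Therefore
$$f_{t+1}(\xi)-f_t(\xi)=-\frac{c_t}n\sum_\alpha\big\langle\nabla F_\xi(z_0),\nabla F_{\xi_t}(z_t)\big\rangle+o_P(1).$$
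By (5), replacing $v_t$ by $v_0$ and $\psi_{\xi_t}(u_t)$ by $\psi_{\xi_t}(u_0)$ costs $o_P(1)$. ∎

## B Proof of the Main Result

In B.1 and B.2 we work on the torus $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. We fix $R\ge1$ and allow step sizes in
$$I=\{\tau:1/R\le|\tau|\le R\}.$$
A *block* is a finite union of closed axis-parallel rectangles.

### B.1 Two Ways to Modify a Gradient

**Lemma 5** (Small changes on large sets). *Let $\varphi$ be smooth, with $|\nabla\varphi-p|\le\gamma$ on a square $Q$, and let $0<\lambda<\frac12$. One can modify $\varphi$ smoothly, on a compact subset of the interior of $Q$, so that $\nabla\varphi=p$ on the concentric square $(1-\lambda)Q$ and $|\nabla\varphi-p|\le C\gamma/\lambda$ on $Q$. The constant $C$ is absolute.*

*Proof.* Let $Q$ have side $h$. Let $\varphi_0$ be the affine function with gradient $p$ that agrees with $\varphi$ at the center, so that $|\varphi-\varphi_0|\le\gamma h$ on $Q$. Take $\varphi+\zeta(\varphi_0-\varphi)$, where $\zeta$ is a cutoff equal to $1$ on $(1-\lambda)Q$ with $|\nabla\zeta|\le C/(\lambda h)$. ∎

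**Lemma 6** (Large changes on small sets). *Let $p\in\mathbb Q^2\setminus\{0\}$, $q\perp p$ and $\delta>0$. There are a smooth $\Theta:\mathbb T^2\to\mathbb R$, an open set $D$ with $|D|>1-\delta$, and a locally constant $m:D\to\mathbb R^2$ such that*
$$|m|\le\delta,\qquad|\Theta|\le\delta,\qquad|\operatorname{supp}\Theta|<\delta,\qquad|\nabla\Theta|\le|q|+\delta.$$
*Moreover, for each $\tau\in I$, all $w\in D$ outside a set of area $\delta$ satisfy*
$$\big|\nabla\Theta\big(w+\tau(p+m(w))\big)-q\big|\le\delta.\tag{6}$$

*Proof.* Write $p=ra$, where $a,b$ is a basis of $\mathbb Z^2$. Use the area-preserving coordinates $w=xa+yb$, and put $\delta'=\delta/10$.

We use the following form of Nikodym's theorem (Davies, 1952; Falconer, 1986): there is a null set $N\subset\mathbb R^2$ such that every point $z$ lies on a line contained in $N\cup\{z\}$. By Fubini's theorem, this line is nonvertical for almost every $z$.

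Let $U_0\subset\mathbb T^2$ be an open set of area less than $\delta'$ containing the image of $N$. For rational $\mu$, the sets
$$\{z:\ z+s(1,\mu)\in U_0\text{ for all }s\in rI\}$$
are open, and together they have full measure. Choose finitely many disjoint closed squares of total area greater than $1-\delta'$, each inside one of these sets. This defines a slope $\mu(z)$ that is constant on each square.

The points $z+s(1,\mu(z))$, for $z$ in the squares and $s\in rI$, form a compact set $Y\subset U_0$. Choose a finite union $U\subset U_0$ of grid squares that contains $Y$ in its interior.

Let $U_x$ be the vertical section of $U$ at $x$. On grid columns where $|U_x|<\frac12$, define
$$\vartheta(x,y)=\sup_{y'\le y}\int_{y'}^y\big(2\cdot\mathbf 1_U(x,s)-1\big)\,ds.$$
The integrand has negative mean, so $\vartheta$ is finite, periodic and piecewise linear in $y$. Its slope is $1$ on $U_x$ and $-1$ on the rest of $\{\vartheta>0\}$. By periodicity, $\{\vartheta>0\}$ has length $2|U_x|$. The remaining columns have total width at most $2\delta'$, and we set $\vartheta=0$ on them.

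Mollify $\vartheta$ at a sufficiently small scale. The result has $|\partial_y\vartheta|\le1$ and support of area at most $3\delta'$. It also has $\partial_y\vartheta=1$ at every point of $Y$ whose first coordinate avoids a set $X$ of length at most $3\delta'$.

The Euclidean gradient of the coordinate $y$ is orthogonal to $a$, so $q=\nu\nabla y$ for some $\nu$. For a large integer $L$, define
$$\Theta(w)=\frac\nu L\,\vartheta(x,Ly),\qquad m(w)=\frac rL\,\mu(x,Ly)\,b.$$
Let $D$ be the preimage of the interiors of the squares under $(x,y)\mapsto(x,Ly)$. This map preserves area. It sends $w+\tau(p+m(w))$ to
$$(x,Ly)+r\tau\big(1,\mu(x,Ly)\big)\in Y.$$
Also $\nabla\Theta=(\partial_y\vartheta)(x,Ly)\,q+O(1/L)$. For large $L$ all the bounds hold, and (6) holds whenever $x+r\tau\notin X$. ∎

### B.2 A Periodic Function That Makes Orbits Zigzag

**Definition.** A *$(T,\beta)$-course* is a smooth $\Phi:\mathbb T^2\to\mathbb R$ with $|\nabla\Phi|\le6$, together with disjoint blocks $\Omega_0,\dots,\Omega_T$, such that $g=G_0+\nabla\Phi$ has two properties.

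1. On each rectangle of $\Omega_s$, the field $g$ is constant and within $\beta$ of $G_s$.
2. Let $w_0$ be uniform and $w_{s+1}=w_s+\tau_sg(w_s)$. For every choice of $\tau_s\in I$, the event $\mathcal E=\{w_s\in\Omega_s\text{ for all }s\le T\}$ has probability at least $1-\beta$.

Once the visited rectangles are specified, $w_s$ is a translate of $w_0$ for all $s\le T+1$. The law of $w_s$ on $\mathcal E$ is therefore a sum of at most $M$ copies of Lebesgue measure restricted to rectangles, with $M$ independent of $\tau$. In particular,
$$\mathbb P(\mathcal E,\ w_s\in S)\le M|S|.\tag{7}$$

**Proposition 7.** *A $(T,\beta)$-course exists for every $T\ge0$ and $\beta>0$.*

*Proof.* For $T=0$, take $\Phi=0$ and let $\Omega_0$ be a square of area at least $1-\beta$.

Assume the claim for $T$, and fix a small $\epsilon$. We construct a $(T+1,O(\epsilon))$-course, with absolute implied constants. Start with a $(T,\beta)$-course, where
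$$\gamma=\epsilon^2,\qquad\beta=\epsilon\gamma^2/R^2.$$
Let $A$ denote the original block $\Omega_0$, so that $|A|\ge1-\beta$. Let $M$ be as in (7).

**Step 1: scatter the orbits.** Let $p$ be uniform in the square of side $\gamma$ centered at $G_T$. For any $w$ and $\tau\in I$, the point $w+\tau p\in\mathbb T^2$ has density at most $4R^2/\gamma^2$. It therefore misses $A$ with probability at most $4\epsilon$.

The set of $p$ for which it misses is a union of boundedly many rectangles. Hence the bound $5\epsilon$ holds, for all $w$ and $\tau$, when $p$ is uniform on a sufficiently fine rational grid $\{p_1,\dots,p_N\}$ in that square.

Cut the torus into squares of side $h$, and label the columns cyclically by $1,\dots,N$. On each square contained in $\Omega_T$ with label $i$, apply Lemma 5 with $\lambda=\epsilon$ to make $g=p_i$ on the inner square. Let $V_i$ be the union of these inner squares. This changes $g$ by $O(\epsilon)$, and it leaves $w_0,\dots,w_T$ unchanged on $\mathcal E$.

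As $h\to0$, we have $|V_i\cap S|\to(1-\epsilon)^2|S|/N$ uniformly over rectangles $S\subset\Omega_T$. By the description of the law of $w_T$, for small $h$ and all $\tau$,
$$\mathbb P\big(\mathcal E,\text{ and for some }i,\ w_T\in V_i\text{ and }w_T+\tau_Tp_i\in A\big)\ge1-O(\epsilon).\tag{8}$$

**Step 2: change the gradient where they land.** Let $q_i$ be the projection of $G_{T+1}-G_0$ onto $p_i^\perp$. By (3), $q_i=G_{T+1}-G_0+O(\gamma)$.

Put $\epsilon'=\epsilon/(MN)$. We treat $i=1,\dots,N$ in order. Round $i$ produces a block $S_i$ of area at most $\epsilon'/N$, as follows.

- Choose a smooth cutoff $0\le\zeta_i\le1$ supported in $\operatorname{int}A\setminus(S_1\cup\dots\cup S_{i-1})$. Take it equal to $1$ near a compact set $A_i$ with $|A\setminus A_i|\le2\epsilon'$.
- Choose $\delta_i$ so small that $\sqrt{\delta_i}\le\epsilon'/N$, that $\delta_i\sup|\nabla\zeta_i|\le\epsilon$, and that $\zeta_i=1$ within distance $2R\delta_i$ of $A_i$.
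- Apply Lemma 6 to $(p_i,q_i,\delta_i)$ to get $\Theta_i$ and $m_i$. Cover $\operatorname{supp}\Theta_i$ by a block $S_i$ of area at most $\delta_i$.
- Fill $V_i$, up to area $2\delta_i$, with finitely many disjoint squares on which $m_i$ is constant. Apply Lemma 5 to them with $\lambda=\sqrt{\delta_i}$. This changes $g$ by $O(\epsilon)$ and gives $g=p_i+m_i$ on a block $V_i'$ with $|V_i\setminus V_i'|=O(\epsilon')$.

After the last round, add $\sum_i\zeta_i\Theta_i$ to $\Phi$. The summands have disjoint supports inside $A$, where $|\nabla\Phi|$ was $O(\epsilon)$. Since $|G_s-G_0|\le\sqrt{32}$ for all $s$, the bound $|\nabla\Phi|\le6$ is preserved.

Replace $\Omega_T$ by $\bigcup_iV_i'$. Then remove from $\Omega_0$ a neighborhood of $\bigcup_iS_i$ of area at most $2\epsilon$, leaving a block. Property 1 now holds for $s\le T$ with error $O(\epsilon)$.

From the event in (8), discard the orbits for which any of the following occurs:

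- $w_0$ lies in the removed neighborhood;
- $w_T\notin V_i'$;
- $w_T+\tau_Tp_i\notin A_i$;
- (6) fails for $\Theta_i$ at $w_T$.

By (7), this costs probability $O(\epsilon+MN\epsilon')=O(\epsilon)$. Every remaining orbit is unchanged up to time $T$. Its next point is $w_{T+1}=w_T+\tau_T(p_i+m_i(w_T))$, near which $\zeta_i=1$. By (6) this point lies in the support of $\zeta_i\Theta_i$, so the other summands vanish near it. Thus
$$g(w_{T+1})=G_0+q_i+O(\epsilon)=G_{T+1}+O(\epsilon).$$

**Step 3: make the new gradient piecewise constant.** For an absolute constant $C$, these orbits land in the open set
$$O=\{w\in\operatorname{int}A:\ |g(w)-G_{T+1}|<C\epsilon\}.$$
This set misses $\Omega_1,\dots,\Omega_T$, because they miss $A$. It misses $\Omega_0$ because $|G_{T+1}-G_0|\ge1$.

The updated blocks satisfy (7) with some constant $M'$. Fill $O$, up to area $\epsilon/M'$, with finitely many disjoint squares on which $g$ varies by at most $\epsilon^2/M'$. Apply Lemma 5 with $\lambda=\epsilon/M'$ to make $g$ constant on the inner squares, and let $\Omega_{T+1}$ be their union. This changes $g$ by $O(\epsilon)$ and, by (7), loses probability $O(\epsilon)$. ∎

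### B.3 Assembling the Nonlinearity

Identify $\mathbb R^2$ with $\mathbb C$, so that $G_0=1$. We construct
$$\psi(u)=u^1+\sum_{j\ge1}\Psi_j(u),\qquad\Psi_j\in C_c^\infty,$$
and write $\psi_j$ for the partial sums. We also construct disjoint blocks $B_j\subset\mathbb R^2$ and numbers $\epsilon_j$, with $\epsilon_1$ small and $\epsilon_{j+1}\le\epsilon_j/2$. Write $B_{<j}$ and $B_{>j}$ for the unions of the earlier and later blocks. We require:

- **(P1)** $|\Psi_j|\le\epsilon_j$, $|\nabla\Psi_j|\le7$, and $\Psi_j=0$ near $B_{<j}$.
- **(P2)** $|B_j|\le\epsilon_j$, and $|\Psi_j(u')-\Psi_j(u)|\le\epsilon_j|u'-u|$ for all $u\notin B_j$ and all $u'$.

Each point $u$ lies in at most one $B_j$. By (P2), the difference quotients of $\psi-\psi_j$ at $u$ are at most $2\epsilon_{j+1}$ for all large $j$. Hence $\psi$ is differentiable everywhere, with $\nabla\psi=1+\sum_j\nabla\Psi_j$ and $|\nabla\psi|\le9$.

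**Choices at stage $j$.** We make these in the order listed.

1. Choose finitely many disjoint closed squares that fill the complement of $B_{<j}$ up to Gaussian measure $\epsilon_j$. On their union $F$, we have $|\nabla\psi_{j-1}-1|\le2\epsilon_1$.
2. Let $\beta_j=\epsilon_j^4/(C(1+|F|))$, with $C$ a large absolute constant. Take a $(j,\beta_j)$-course $\Phi$ with $R=j$, and put $g=1+\nabla\Phi$.
3. Choose $\sigma_j\in(0,\beta_j)$ with the following stability property. If errors of size at most $100j\sigma_j$ are added to the steps of an orbit, then $g(w_s)$ changes by at most $\beta_j$ for all $s\le j$. This is possible because $g$ is Lipschitz.
4. Subdivide the squares so that on each resulting square $Q$, the gradient $\nabla\psi_{j-1}$ is within $\sigma_j$ of its central value $p_Q$. Choose cutoffs $\zeta_Q$ supported in the interior of $Q$ and equal to $1$ near a smaller square $Q'$, with $\sum_Q|Q\setminus Q'|\le\epsilon_j$.
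5. Choose a finite $\sigma_j$-net $\mathcal C_j$ in the set $\{c\in\mathbb R^j:\ j^{-1/2}\le|c_s|\le j^{1/2}\text{ for all }s\}$.
6. Take $n_j>n_{j-1}$ large, as specified below and in B.4. Put $\ell=n_j^{-1/2}$, $\epsilon_{j+1}=\sigma_j/2$, and
$$\Psi_j(u)=\sum_Q\zeta_Q(u)\,\ell\,|p_Q|^2\,\Phi\Big(\frac u{\ell p_Q}\Big).$$

Division here is complex division. Near $Q'$, the chain rule gives
$$\nabla\Psi_j(u)=p_Q\,\nabla\Phi\big(u/(\ell p_Q)\big).\tag{9}$$

**Checking (P1) and (P2).** Property (P1) holds for small $\ell$. Since $|\nabla\Phi|\le\beta_j$ outside a set of area $\beta_j$ in the torus, we also have $\int|\nabla\Psi_j|^3=O(\beta_j|F|)$ for small $\ell$. Morrey's inequality gives
$$|\Psi_j(u')-\Psi_j(u)|\le C_0\,|u'-u|\,\big(\mathcal M|\nabla\Psi_j|^3(u)\big)^{1/3},$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator.

Consider the set of $u$ at which the supremum of the difference quotients of $\Psi_j$ is at least $\epsilon_j$. By the weak $(1,1)$ inequality, its area is $O(\beta_j|F|/\epsilon_j^3)$, which is less than $\epsilon_j$. It is closed, because this supremum is Lipschitz in $u$. It lies within distance $2\sup|\Psi_j|/\epsilon_j$ of $F$, so it is compact and misses $B_{<j}$ when $\ell$ is small. Enlarge it slightly to a block $B_j$. This gives (P2).

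### B.4 Running SGD at Width $n_j$

For $\hat c\in\mathcal C_j$, call a neuron *good for $\hat c$* if:

- $u_0$ lies in some $Q'$;
- $j^{-1/2}\le|v_0|\le j^{1/2}$;
- the orbit of $w_0=u_0/(\ell p_Q)$ with steps $\tau_s=-\hat c_sv_0$ belongs to the event $\mathcal E$ of the course.

As $\ell\to0$, the law of $w_0$ modulo $\mathbb Z^2$, given $u_0\in Q'$, tends to the uniform law in total variation. For small $\ell$, the probability that a neuron starts outside $B_{<j}$ and is not good for $\hat c$ is therefore at most
$$\pi_j=2\epsilon_j+2\beta_j+\mathbb P\big(|v_0|\notin[j^{-1/2},j^{1/2}]\big).$$
Note that $\pi_j\to0$.

Initial neurons are independent, and $\mathcal C_j$ was fixed before $n_j$. By Chebyshev's inequality and a union bound, we may take $n_j$ so large that the following holds with probability at least $1-1/j$. For *every* $\hat c\in\mathcal C_j$, the fraction of neurons that start outside $B_{<j}$ and are not good for $\hat c$ is at most $\pi_j+1/j$.

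Now fix $t$ and $a$, and suppose $\min_{s<t}|c_s|\ge a$. By Lemma 1, outside an event of vanishing probability, $(c_s)_{s<t}$ is within $\sigma_j$ of the first $t$ entries of some $\hat c\in\mathcal C_j$.

Take a neuron that is good for this $\hat c$ and has $u_0\notin B_{>j}$. Its displacement up to time $t\le j$ is at most $\ell$ times a constant fixed before $n_j$. For large $n_j$, it therefore stays in the region where (9) holds, and $|v_s-v_0|\le\sigma_j$. The rescaled position $w_s=u_s/(\ell p_Q)$ satisfies
$$w_{s+1}=w_s-c_sv_s\nabla\psi(u_s)/p_Q.$$
Whenever $u_s\notin B_{>j}$, (9) and (P2) give
$$|\nabla\psi(u_s)-p_Q\,g(w_s)|\le2\sigma_j.$$
In that case the step differs from $-\hat c_sv_0\,g(w_s)$ by at most $100j\sigma_j$.

We claim that $u_s\notin B_{>j}$ for all $s\le t$. This holds for $s=0$. Suppose it holds at all times before some $s\ge1$. The stability property gives $|g(w_s)-G_s|\le2\beta_j$. Since $|G_s-1|\ge1$, (9) then gives $|\nabla\Psi_j(u_s)|\ge\frac12$. By (P2), $u_s\in B_j$, and this block is disjoint from $B_{>j}$. The claim follows, and with it
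$$\nabla\psi(u_t)=G_t\,\nabla\psi(u_0)+O(\beta_j),\tag{10}$$
where the product is complex multiplication.

Let $H=\mathbb R^2\setminus\bigcup_iB_i$. We have shown (10) for all neurons starting in $H$, except for a vanishing fraction of the neurons.

On each $B_i$, the function $\psi$ equals the smooth function $\psi_i$. The boundaries of the blocks are null, and $\sum_i|B_i|<\infty$. By (5), the neurons starting outside $H$ thus satisfy $\nabla\psi(u_t)=\nabla\psi(u_0)+o(1)$, again except for a vanishing fraction. By Cauchy–Schwarz, the exceptional neurons contribute $o_P(1)$ to $\kappa_t$.

Since $\langle p,G_tp\rangle=|p|^2\operatorname{Re}G_t$, the law of large numbers gives, on the event $\min_{s<t}|c_s|\ge a$,
$$\kappa_t=\mathring{\mathcal K}-(1-\operatorname{Re}G_t)\,\omega+o_P(1),\qquad\omega=\mathbb E\big[|\nabla\psi(u_0)|^2\,\mathbf 1_H(u_0)\big].$$
Here $\operatorname{Re}G_t=1$ for $t\le1$ and $\operatorname{Re}G_t=-3$ for $t\ge2$. Lemma 1 now proves part (b), with $K^-=\mathring{\mathcal K}-4\omega$.

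Finally, $|\psi-u^1|\le2\epsilon_1$ everywhere, $|\nabla\psi-1|\le2\epsilon_1$ on $H$, and $|\mathbb R^2\setminus H|\le2\epsilon_1$. Hence
$$\mathring{\mathcal K}=\mathbb E\psi^2+\mathbb E|\nabla\psi|^2=2+O(\epsilon_1),\qquad\omega=1+O(\epsilon_1).$$
Taking $\epsilon_1$ small proves part (a). ∎

## C Continuous Gradients

For $x\in\mathbb R^n$, write $\|x\|=|x|/\sqrt n$. Treat scalars as constant vectors. A Moment is then a Nonlin followed by the averaging matrix $\mathbf 1\mathbf 1^\top/n$.

Fix $L$ and let $\theta$ range over the ball $|\theta-\theta_0|\le L$. Almost surely, every $W$ has operator norm at most $3$ at $\theta_0$ for large $n$. Over the ball it changes by at most $L/\sqrt n$ in operator norm. Since the nonlinearities are Lipschitz, each forward vector changes by $O(n^{-1/2})$ in $\|\cdot\|$.

Call a vector $y(\theta)$ *approximable* if the following holds. For every $\epsilon>0$, some program with pseudo-Lipschitz nonlinearities computes from $\theta_0$ a vector $\bar y$ with
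$$\limsup_n\ \sup_\theta\|y(\theta)-\bar y\|\le\epsilon\quad\text{almost surely}.$$
The forward vectors and $v$ are approximable. Approximability is preserved by sums, by averaging, and by multiplication with $W$ or $W^\top$.

Backpropagation builds the vectors $\sqrt n\,\partial f/\partial x$ from $v$ using these operations and one more, namely $y\mapsto h(z)\odot y$. Here $h$ is a bounded partial derivative of a nonlinearity, and $z=z(\theta)$ is the argument of that nonlinearity. We show that this operation also preserves approximability. Define
$$h^+(z)=\sup_{z'}\big(h(z')-\Lambda|z-z'|\big),\qquad h^-(z)=\inf_{z'}\big(h(z')+\Lambda|z-z'|\big).$$
These functions are uniformly bounded and $\Lambda$-Lipschitz, and $h^-\le h\le h^+$. At regular points, $h^+-h^-\to0$ as $\Lambda\to\infty$. With $z_0=z(\theta_0)$, we have coordinatewise
$$|h(z)-h^-(z_0)|\le(h^+-h^-)(z_0)+\min(C,\Lambda|z-z_0|).$$

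Multiply this by an approximant $\bar y$ of $y$, and take norms. The second term tends to zero uniformly in $\theta$, by Cauchy–Schwarz and the boundedness of $\frac1n\sum_\alpha\bar y_\alpha^4$. By the Master Theorem, the squared norm of the first term tends to
$$\mathbb E\big[(h^+-h^-)(Z)^2\,(Z^{\bar y})^2\big],$$
where $Z$ is the limiting argument. This is arbitrarily small for large $\Lambda$, because $Z$ is almost surely regular. Thus $h^-(z_0)\odot\bar y$ approximates $h(z)\odot y$, and every backward vector is approximable.

Each parameter block of $\nabla_\theta f$ is a finite linear combination of terms $y/\sqrt n$ or $yy'^\top/n$ with $y,y'$ approximable. These terms have Euclidean norms $\|y\|$ and $\|y\|\|y'\|$. Two consequences follow.

- Applying the Master Theorem to the approximants shows that $\mathcal K$ has a deterministic limit. This is NTKinit.
- Comparing $\theta$ and $\theta_0$ with the same approximants gives $\sup_\theta|\nabla f(\theta)-\nabla f(\theta_0)|\to0$.

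To integrate the second statement, mollify every nonlinearity at scale $1/n$. This changes the forward vectors by $O(1/n)$ in $\|\cdot\|$, and it changes $f$ by $O(n^{-1/2})$. The new derivatives lie between $h^--\Lambda/n$ and $h^++\Lambda/n$, so the same approximants work. The mean value theorem for the mollified network yields
$$\sup_\theta\big|f(\theta)-f(\theta_0)-\langle\nabla f(\theta_0),\theta-\theta_0\rangle\big|\to0.$$

The output $f_0$ is bounded in probability, since $v$ is independent of $x$. By induction, so are $c_t$ and $|\theta_t-\theta_0|$. As $L$ was arbitrary,
$$f_{t+1}(\xi)-f_t(\xi)=-c_t\big\langle\nabla f(\xi;\theta_0),\nabla f(\xi_t;\theta_t)\big\rangle+o_P(1)=-c_t\mathring{\mathcal K}(\xi,\xi_t)+o_P(1).\qquad∎$$

## D One Variable, and Fractional Smoothness

Fix $t$ and put $g=\nabla\psi_{\xi_t}$. By Lemma 1 and exchangeability, it suffices to show that $g(u_t)-g(u_0)\to0$ in probability for one neuron. By (5), we already know that $u_t-u_0\to0$ in probability.

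Write $u_{s+1}=u_s+\eta_sd_s$. The vector $d_s$ is determined by the initialization and the earlier learning rates. Let $\mathbb P_s$ denote probability restricted to the event that $\bar\eta|d_r|\le1$ for all $r<s$. This event has probability tending to one.

For an open set $E$, define its *shadow* $E^\lambda$. It consists of $E$ and all starting points of segments of length at most $1$ that have more than a fraction $\lambda$ of their length in $E$. The shadow is open. Since $\eta_s$ has a bounded density and is independent of the past,
$$\mathbb P_{s+1}(u_{s+1}\in E)\le C\lambda+\mathbb P_s(u_s\in E^\lambda).\tag{11}$$

**Case (a).** On the line, the Hardy–Littlewood inequality gives $|E^\lambda|\le C|E|/\lambda$. Iterate (11) with $\lambda=|E|^{1/2}$ for the current set $E$, and use that $u_0$ has a bounded density. This shows that $\mathbb P_t(u_t\in E)\to0$ as $|E|\to0$, uniformly in $n$. By Lusin's theorem, $g$ agrees with a continuous function outside an open set of arbitrarily small measure. The claim follows.

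**Case (b).** Call a sequence of open sets $E_j$ in a fixed ball *thin* if, for some $a,b>0$, the $2^{-bj}$-neighborhood $E_j^+$ has area $O(2^{-aj})$. We first show that the shadows $E_j^{\lambda_j}$ are then thin, where $\lambda_j=2^{-aj/4}$.

Córdoba (1977) proved that the maximal average over all $1\times\delta$ rectangles containing a point has $L^2$ operator norm $O(\sqrt{\log(2/\delta)})$. By scaling, the same bound holds for $r\times\delta$ rectangles, for each fixed $r$ with $\delta\le r\le O(1)$.

Put $\delta=2^{-bj}/10$, and let $u$ be within $\delta$ of $E_j^{\lambda_j}$. Either $u\in E_j^+$, or $u$ lies in a rectangle of width $2\delta$ and dyadic length in which $E_j^+$ has density at least a constant times $\lambda_j$. There are $O(j)$ possible lengths. By Chebyshev's inequality, such points $u$ fill an area of
$$O\big(j^2\lambda_j^{-2}|E_j^+|\big)=O\big(j^22^{-aj/2}\big).$$
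So the shadows are thin. Iterating (11), we find for each thin sequence some $a'>0$ such that
$$\mathbb P_t(u_t\in E_j)=O(2^{-a'j})\quad\text{uniformly in }n.\tag{12}$$

Now let $g_j$ be the mollification of $g$ at scale $2^{-j}$. It is $O(2^j)$-Lipschitz. Since $\psi$ is differentiable everywhere, $g_j\to g$ at every point.

Fix an open ball $B$. The hypothesis passes from $\nabla\psi$ to $g$, because $\xi_t$ has nonzero coordinates. It gives $\|g_{j+1}-g_j\|_{L^1}=O(2^{-\sigma j})$ on a neighborhood of $B$, where we may assume $\sigma\le1$. Define
$$E_j=\{u\in B:\ |g_{j+1}(u)-g_j(u)|>2^{-\sigma j/2}\}.$$
For large $j$, the same inequality holds with half the threshold on the $2^{-2j}$-neighborhood of $E_j$. By Markov's inequality, $(E_j)$ is thin.

Sum (12) over $j\ge J$, at times $0$ and $t$. Outside an event of probability $O(2^{-a'J})+\mathbb P(u_0\notin B)+o(1)$, we get $|g-g_J|=O(2^{-\sigma J/2})$ at both $u_0$ and $u_t$. Also $g_J(u_t)-g_J(u_0)\to0$ in probability. Let $n\to\infty$, then $J\to\infty$, and finally let $B$ grow. ∎
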